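# The simulation cost of almost-invariant sets of black-box systems under arbitrary switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Jungers showed that the maximal invariant set of any Borel measurable black-box system can be enclosed in an $\epsilon$ almost-invariant set whose membership is decided by a number of simulation steps polynomial in $1/\epsilon$. We determine how far this guarantee extends to systems that switch arbitrarily among $m\ge2$ Borel modes. The answer depends on a bound $\kappa$ on the normalized volume that a mode can lose in one step. On a cube of any dimension, for small $\epsilon$, and with an arbitrarily large offline simulation budget fixed in advance, the optimal worst-case number $Q$ of steps per membership test satisfies
$$\ln Q\asymp \ln\frac m\epsilon+\frac1\epsilon\ln\Big(1+m\min\Big\{1,\frac\kappa\epsilon\Big\}\Big).$$
For $\kappa\ge\epsilon$, enumerating all switching sequences is thus optimal up to a constant factor in the exponent. For $\kappa\le\epsilon^2/m$, which covers volume-preserving modes, $Q$ equals $m/\epsilon^4$ up to logarithmic factors. If $\kappa>0$ and the dimension is at least two, the lower bounds hold even for smooth systems, with no prescribed derivative bounds, that are globally asymptotically stable under arbitrary switching.

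## I. Introduction

An invariant set certifies that a dynamical system will respect its constraints for all time. If the system is subject to disturbances or uncontrolled switching, the set must be invariant under every possible transition. The model-based theory of such sets is well developed, see, e.g., [2], [3].

When only a simulator is available, Wang and Jungers [1] proposed to let invariance fail on a subset of measure $\epsilon$. They consider a single Borel map and use sampled trajectories to select a horizon $k$ for which the states that remain admissible for $k$ steps form an $\epsilon$ almost-invariant set. This set contains the maximal invariant set. Both its construction and a membership test take a number of simulation steps polynomial in $1/\epsilon$, regardless of the dimension and of the regularity of the map. It is natural to ask whether such a guarantee survives a disturbance, even one with only two values.

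Later data-driven methods treat controlled invariance [4] and switched linear systems [5], but do not answer this question. Lower bounds are known for sampling-based reachability with deterministic or Hausdorff-distance guarantees [6], [7], and for planning with a simulator [8]. They do not apply to almost-invariance, which prescribes no horizon and allows the set to contain many unsafe states. To our knowledge, the only general construction available for $m$ modes is the direct extension of [1], which costs $m^{O(1/\epsilon)}$ steps per test, and no lower bound has been given.

This paper makes two contributions. First, we construct robust almost-invariant sets from randomly drawn switching sequences. For modes that lose no volume, this reduces the cost to $O(m\ln m/\epsilon^4)$. Second, we prove lower bounds for all adaptive randomized methods with a prescribed offline budget. They match this rate up to logarithmic factors, and they match the logarithm of the cost up to a constant factor for every amount of volume loss. In particular, the polynomial guarantee of [1] cannot be extended to two general Borel modes.

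Several ideas come from earlier work. Thresholding a random-walk probability is standard in local graph partitioning [9], and allowing some scenarios to fail is familiar from [10]. Our membership tests are a continuous analogue of local computation algorithms [11]. The closest lower bound in that area is the $\Delta^{\Omega(1/\epsilon)}$ bound for matchings in graphs of degree $\Delta$ [12], from which we borrow the reduction to a tree with hidden types. We handle queries far from the tested state in the spirit of [13]. The interpolation in the polynomial lower bound follows the argument for replicable coin testing in [14]. The proofs below use none of the theorems of these papers.

Section II introduces the setting. Section III states the main theorem and proves the upper bounds. Section IV proves the lower bounds. Section V discusses conservative systems and smooth stable systems, and Section VI concludes.

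We write $\mathcal I_M=\{1,\dots,M\}$ and $y_+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

## II. Preliminaries

We study systems
$$x(t+1)=f_{\sigma(t)}(x(t)),\qquad \sigma(t)\in\mathcal I_m, \tag{1}$$
where the modes $f_1,\dots,f_m:\mathbb R^n\to\mathbb R^n$ are Borel measurable and the sequence $\sigma$ is arbitrary. Equivalently, $\sigma(t)$ is a disturbance with $m$ values. The solution from $x$ is denoted by $\phi(t,x,\sigma)$. The modes are accessible only through *calls*, each of which returns $f_i(x)$ for a chosen pair $(i,x)$.

The constraint set is $X=[-1,1]^n$, and $\mathbb P$ is the uniform probability measure on $X$, extended by zero outside $X$. Our upper bounds hold unchanged for any compact $X$ of positive volume. Let
$$O_k=\{x:\phi(t,x,\sigma)\in X\text{ for all }\sigma\text{ and all }0\le t\le k\}.$$
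Then $O_\infty=\bigcap_kO_k$ is the largest subset of $X$ that is invariant under all modes.

**Definition 1.** The *compression* of (1) is
$$\kappa(f)=\max_{i\in\mathcal I_m}\ \sup_{A\subseteq X\text{ Borel}}\big\{\mathbb P(f_i^{-1}(A))-\mathbb P(A)\big\}.$$

Every system has $\kappa(f)\in[0,1]$. If the modes are injective and $C^1$ with $|\det Df_i|\ge1-\kappa$ on $X$, a change of variables gives $\mathbb P(A)\ge(1-\kappa)\mathbb P(f_i^{-1}(A))$, and so $\kappa(f)\le\kappa$.

## III. Main results

### A. Almost-invariant sets and their cost

For $m=1$, the following is Definition 3 of [1].

**Definition 2.** A Borel set $Z\subseteq X$ is *$\epsilon$ almost-invariant* for (1) if
$$S(Z):=\mathbb P\{x\in Z: f_i(x)\notin Z\text{ for some }i\}\le\epsilon.$$

As in [1], a set may be represented implicitly, so that testing a state requires further simulation.

**Definition 3.** An *$(N,q)$-method* draws a random seed and makes at most $N$ adaptive offline calls. It then defines a set $Z\subseteq X$ by a membership test that makes at most $q$ adaptive calls on each input. The test is deterministic given the seed and the offline data, and all decision rules are Borel. The method is *valid* for $(m,\epsilon,\kappa)$ if, for every system (1) with $\kappa(f)\le\kappa$, it achieves
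$$S(Z)\le\epsilon\qquad\text{and}\qquad\mathbb P(O_\infty\setminus Z)\le1/10 \tag{2}$$
with probability at least $2/3$. We denote by $Q=Q(m,\epsilon,\kappa)$ the least positive integer $q$ for which a valid $(N,q)$-method exists for some finite $N$.

The second condition in (2) rules out the trivial answer $Z=\emptyset$. The budget $N$ may depend arbitrarily on $n,m,\epsilon,\kappa$, but not on the unknown system. Our constructions need no offline calls and always give $O_\infty\subseteq Z$.

**Theorem 1.** There is an absolute constant $\epsilon_0>0$ such that the following hold for all $n\ge1$, $m\ge2$, $\kappa\in[0,1]$ and $0<\epsilon\le\epsilon_0$.

(i) We have
$$\ln Q\asymp\ln\frac m\epsilon+\frac1\epsilon\ln\Big(1+m\min\Big\{1,\frac\kappa\epsilon\Big\}\Big).$$

(ii) If $\kappa\le\epsilon^2/m$, then
$$\frac{c\,m}{\epsilon^4\ln^2(m/\epsilon)}\le Q\le\frac{C\,m\ln m}{\epsilon^4}.$$

For fixed $m\ge2$, the cost is therefore polynomial in $1/\epsilon$ if and only if $\kappa=O(\epsilon^2\ln(1/\epsilon))$. It is $m^{\Theta(1/\epsilon)}$ once $\kappa\ge\epsilon$. The proof is completed at the end of Section IV.

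### B. Enumerating the switching sequences

We begin with the direct extension of the counting argument in the proof of [1, Theorem 1].

**Proposition 1.** For $m\ge2$, $\epsilon\in(0,1]$ and every $\kappa$, we have $Q\le2m^{3/\epsilon}$.

**Proof of Proposition 1:** The numbers $S(O_k)=\mathbb P(O_k\setminus O_{k+1})$ sum to at most one, so at most $1/\epsilon$ of them exceed $\epsilon$. Take $Z=O_k$ with $k$ uniform in $\{0,\dots,\lceil3/\epsilon\rceil-1\}$. Then (2) holds with probability at least $2/3$, and a test takes at most $m+\dots+m^k\le2m^{3/\epsilon}$ calls. $\Box$

For $m=1$, the same construction takes at most $3/\epsilon$ calls, whatever the compression.

### C. An improved bound

We now sample the switching sequences and accept a state if few of them drive it out of $X$. Set
$$\alpha=\frac\epsilon{12},\qquad R=1+\frac2\alpha\ln\Big(1+\frac{m\kappa}\alpha\Big),\qquad\eta=\frac1{e^R-1},$$
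$$T=\Big\lceil\frac{2m}{\alpha^2}\Big\rceil,\qquad s=\Big\lceil\frac{2\ln(2m+2)}{\alpha^2\eta^2}\Big\rceil,\qquad\Psi(h)=\ln\frac{1+\eta}{h+\eta}.$$
On $[0,1]$, the function $\Psi$ decreases from $R$ to $0$ and is $1/\eta$-Lipschitz.

> **Algorithm 1: A robust almost-invariant set from sampled sequences**
>
> 1. Draw independently a uniform horizon $k\in\{0,\dots,T-1\}$, a uniform threshold $\theta\in(0,R)$, and $s$ uniform sequences in $\mathcal I_m^T$. Keep them fixed for all tests.
> 2. Given $x$, let $\hat h_k(x)$ be the fraction of these sequences $\sigma$ for which $\phi(t,x,\sigma)\notin X$ at some time $0\le t\le k$.
> 3. Declare $x\in Z$ if and only if $\Psi(\hat h_k(x))>\theta$.

For each fixed $k\ge0$, let $h_k(x)$ be the probability of the event in Step 2 for a uniform $\sigma$, and put $V_k=\Psi\circ h_k$. Then $0\le V_{k+1}\le V_k\le R$, the function $V_k$ vanishes outside $X$, and
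$$h_{k+1}(x)=\frac1m\sum_{i=1}^mh_k(f_i(x)),\qquad x\in X. \tag{3}$$
The next lemma shows that even the worst mode lowers this potential only slightly on average.

**Lemma 1.** Suppose that $\kappa(f)\le\kappa$, and let $D_k(x)=\max_i\{V_{k+1}(x)-V_k(f_i(x))\}$ for $x\in X$. Then $D_k\ge0$ and
$$\bar D:=\frac1T\sum_{k=0}^{T-1}\int D_k\,d\mathbb P\le\alpha R.$$

**Proof of Lemma 1:** Put $y_i=V_{k+1}(x)-V_k(f_i(x))$. By (3), $\sum_ie^{y_i}=m$, and hence $D_k\ge0$. The function $G(y)=e^y-1-y$ is convex and nonnegative, so
$$G(D_k(x))\le\sum_iG(y_i)=\sum_i\big(V_k(f_i(x))-V_{k+1}(x)\big).$$
Applying Definition 1 to the sets $\{V_k>t\}$ and integrating over $t\in(0,R)$ gives
$$\int V_k\circ f_i\,d\mathbb P\le\int V_k\,d\mathbb P+\kappa R.$$
We integrate the first inequality and average over $k$. The sum telescopes, and Jensen's inequality yields
$$G(\bar D)\le mR(\kappa+1/T). \tag{4}$$
Comparing Taylor coefficients shows that $G(y)\ge y(e^{y/2}-1)$ for $y\ge0$. Moreover,
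$$e^{\alpha R/2}-1=e^{\alpha/2}\Big(1+\frac{m\kappa}\alpha\Big)-1\ge\frac\alpha2+\frac{m\kappa}\alpha\ge\frac m\alpha\Big(\kappa+\frac1T\Big).$$
Thus $G(\alpha R)$ is at least the right-hand side of (4). The claim follows because $G$ is increasing on $[0,\infty)$. $\Box$

**Theorem 2.** Let $m\ge2$, $\epsilon\in(0,1]$ and $\kappa(f)\le\kappa$. The set from Algorithm 1 satisfies $O_\infty\subseteq Z\subseteq X$ and $\mathbb E\,S(Z)\le\epsilon/4$. A membership test takes at most
$$sT\le\frac{C\,m\ln m}{\epsilon^4}\Big(1+\frac{12m\kappa}\epsilon\Big)^{48/\epsilon} \tag{5}$$
calls.

**Proof of Theorem 2:** Write $\hat V_k=\Psi\circ\hat h_k$. This function equals $R$ on $O_\infty$ and $0$ outside $X$, which proves the inclusions. Given $k$ and the sequences, the probability over $\theta$ that $x$ belongs to $Z$ and has a successor outside $Z$ is
$$\frac1R\max_i\big(\hat V_k(x)-\hat V_k(f_i(x))\big)_+\le\frac{V_k(x)-V_{k+1}(x)+D_k(x)+2\,\mathrm{err}_k(x)}R.$$
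Here $\mathrm{err}_k(x)$ is the maximum of $|\hat V_k-V_k|$ over $x$ and its $m$ successors. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\,\mathrm{err}_k(x)\le\frac1\eta\sqrt{\frac{\ln(2m+2)}{2s}}\le\frac\alpha2.$$
Integrating over $x$, averaging over $k$ and using Lemma 1, we obtain
$$\mathbb E\,S(Z)\le\frac1T+\alpha+\frac\alpha R\le3\alpha=\frac\epsilon4.$$
Finally, (5) follows from $\eta^{-2}\le e^{2R}$. $\Box$

By Markov's inequality, Algorithm 1 is valid. Its confidence can be raised to $1-\beta$ at the same cost per test. Among $\lceil\log_2(2/\beta)\rceil$ independent outputs, one has $S(Z)\le\epsilon/2$ with probability at least $1-\beta/2$. By the Chernoff bound, it then suffices to estimate each $S(Z)$ offline from $O(\epsilon^{-1}\ln(2/\beta))$ uniform states and keep the best output.

## IV. Lower bounds

Throughout this section, $m\ge2$, $q\ge1$, $0<\epsilon\le10^{-4}$, and $\bar\kappa=\min\{\kappa,\epsilon\}$.

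### A. Reduction to tests on trees

An almost-invariant set must usually classify the successors of a state in the same way.

**Lemma 2.** For a Borel set $Z\subseteq X$, let
$$E=\{x\in X:f_1(x)\in Z\text{ and }f_i(x)\notin Z\text{ for some }i\ge2\}.$$
Then $\mathbb P(E)\le2S(Z)+\kappa(f)$.

**Proof of Lemma 2:** We have $\mathbb P(E\cap Z)\le S(Z)$. The set $E\setminus Z$ lies in $f_1^{-1}(Z)\setminus Z$, whose measure is
$$\mathbb P(f_1^{-1}(Z))-\mathbb P(Z)+\mathbb P(Z\setminus f_1^{-1}(Z))\le\kappa(f)+S(Z).\qquad\Box$$

We will build systems in which the tests at these successors observe independent data.

A *chain* consists of a finite set of types, a positive probability vector $\pi$ on the types, and a substochastic matrix $P$, with all entries rational. The missing mass in a row of $P$ is the probability of moving to an exit symbol $\dagger$. We require a safe type $\star$ with $\pi(\star)=1/2$ and $P(\star,\star)=1$. The compression of the chain is
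$$\kappa_0=\sum_\tau\big((\pi P)(\tau)-\pi(\tau)\big)_+.$$

A chain generates a random tree from a root of a given type. Each vertex of type $\tau$ has $m$ ordered children, drawn independently from $P(\tau,\cdot)$, and exits are leaves. Each vertex other than an exit carries an independent uniform label in $\mathcal I_M$.

A *$q$-test* is a deterministic procedure that sees the root label, opens at most $q$ edges leaving vertices it has seen, and then accepts or rejects. Opening an edge shows the child's label or the symbol $\dagger$. Types remain hidden. Let $p(\tau)$ be the acceptance probability for a root of type $\tau$, set $p(\dagger)=0$, and define
$$r(\tau)=\sum_{\tau'}P(\tau,\tau')p(\tau'),\qquad W(\tau)=r(\tau)\big(1-r(\tau)^{m-1}\big).$$
If the test is run separately at each child of a vertex of type $\tau$, then $W(\tau)$ is the probability that it accepts the first child and rejects another.

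**Lemma 3.** Suppose that a valid $(N,q)$-method exists for $(m,\epsilon,\kappa)$. For every chain with $\kappa_0\le\bar\kappa/2$, there are $M$ and a $q$-test such that
$$p(\star)\ge\frac12,\qquad\sum_\tau\pi(\tau)W(\tau)\le6\epsilon. \tag{6}$$

**Proof of Lemma 3:**

*Step 1: A random system.* Take $M$ such that all the numbers $M\pi(\tau)$ and $M\pi(\tau)P(\tau,\tau')$ are integers. Divide $[-1,1)$ into $M$ equal half-open cells, indexed by $\mathcal I_M$. Assign types uniformly at random, subject to $M\pi(\tau)$ cells having type $\tau$. Then draw maps $g_1,\dots,g_m:\mathcal I_M\to\mathcal I_M\cup\{\dagger\}$ independently and uniformly, subject to two conditions:

- exactly $M\pi(\tau)P(\tau,\tau')$ cells of type $\tau$ are sent to cells of type $\tau'$;
- the numbers of preimages of two cells of the same type differ by at most one.

Denote the types and maps together by $F$. Let $\gamma_i:\mathbb R\to\mathbb R$ translate cell $v$ onto cell $g_i(v)$, or by $+3$ if $g_i(v)=\dagger$. Let it translate $[1,\infty)$ by $+3$ and fix $(-\infty,-1)$. Define
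$$f_i(x)=(\gamma_i(x_1),x_2,\dots,x_n). \tag{7}$$
The second condition gives
$$\kappa(f)=\max_i\frac1M\sum_v\big(|g_i^{-1}(v)|-1\big)_+=\kappa_0.$$

Write $x=(v,w)$, where $v$ is the cell of $x_1$, and $w$ consists of the position within the cell and the other coordinates. Each call can be answered by at most one lookup of a value $g_i(v)$. States in $X$ of type $\star$ belong to $O_\infty$. Let $H$ be the set of such states with $f_1(x)\in Z$. By (2) and Lemma 2, with probability at least $2/3$,
$$\mathbb P(E)\le2.75\,\epsilon,\qquad\mathbb P(H)\ge0.39. \tag{8}$$

*Step 2: The induced tests.* For a seed $\xi$ and given $F,w$, define a $q$-test $A_{\xi,F,w}$ as follows. Perform the offline stage on $F$, and run the membership test at $(v,w)$, where $v$ is the root label. If a lookup $g_i(v')$ concerns the label of a vertex seen in this run, answer it from the $i$th edge of that vertex. Use the earliest such vertex if there are several. Answer every other lookup from $F$.

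*Step 3: Two experiments.* Fix an integer $\ell$. In the *real experiment*, draw $\xi$, $F$ and $\ell$ independent uniform states $(v_j,w_j)$. For each state, record its type and the $m$ bits that indicate which successors lie in $Z$.

In the *ideal experiment*, draw $\xi,F,w_1,\dots,w_\ell$ and, independently, $\ell$ trees with root types drawn from $\pi$. For tree $j$, record the root type and the outputs of $A_{\xi,F,w_j}$ at the $m$ children, with output zero at an exit.

We claim that the total variation distance between the two records is $O(1/M)$. In this step, implicit constants may depend on everything except $M$. Both experiments use $O(1)$ lookups. Reveal $F$ only as needed, together with the type of every cell encountered. Conditionally on what has been revealed, the following hold.

(a) A cell not yet encountered has type distribution $\pi+O(1/M)$. Indeed, these cells are exchangeable and only $O(1)$ types have been revealed.

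(b) A new lookup at a cell of type $\tau$ has target type distribution $P(\tau,\cdot)+O(1/M)$. Indeed, given all types, the unrevealed values of $g_i$ on cells of type $\tau$ are exchangeable. Since each cell has $O(1)$ preimages, the target is a previously encountered cell with probability $O(1/M)$. A new target cell is uniform among the cells not yet encountered, whatever its type.

Up to an error $O(1/M)$, the real experiment therefore follows three rules. A cell first named by the method gets an independent type from $\pi$. Each $v_j$ is a fresh uniform label with an independent type from $\pi$. Each new lookup draws its target type from $P$ and, unless it exits, returns a fresh uniform label. The probability that a fresh label coincides with an earlier cell is $O(1/M)$.

The ideal experiment follows the same rules, exactly on the trees and by (a) and (b) on $F$, unless some run looks up the label of a tree vertex that it has not itself seen. Fix a run and a position of depth at most $q+1$ in one of the trees. The lookups made before the run sees that position do not depend on its label, so they hit that label with probability at most $q/M$. There are $O(1)$ runs and positions. This proves the claim.

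*Step 4: Selecting a test.* In each experiment, the $\ell$ entries of the record are independent and identically distributed given $(\xi,F)$. The events $E$ and $H$ can be read from an entry. Choose $\ell$, depending only on $\epsilon$, so that in each experiment both empirical frequencies are within $\epsilon/8$ of their conditional means with probability at least $0.9$. Then choose $M$ so that the distance in Step 3 is at most $0.1$.

Since $2/3-0.3>0$, it follows from (8) that for some $(\xi,F)$ the conditional probabilities of $E$ and $H$ in the ideal experiment are at most $3\epsilon$ and at least $3/8$, respectively. Using the subscript $w$ for the test $A_{\xi,F,w}$, this says
$$\mathbb E_w\sum_\tau\pi(\tau)W_w(\tau)\le3\epsilon,\qquad\mathbb E_w\,p_w(\star)\ge\frac34.$$
Hence some $w$ satisfies
$$p_w(\star)-\frac1{12\epsilon}\sum_\tau\pi(\tau)W_w(\tau)\ge\frac12.$$
As $p_w(\star)\le1$, this implies (6). $\Box$

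### B. Ladder chains

Set
$$a=\frac1{4m},\qquad K=\Big\lfloor\frac{10^{-4}}\epsilon\Big\rfloor.$$
For rational $0<d\le a\le u\le1/4$, the *ladder* $L(u,d)$ has types $1,\dots,K$ and a top type $\top$. Type $j$ moves to $j+1$ with probability $u$, moves to $j-1$ with probability $d$, and otherwise stays. Here $K+1$ means $\top$ and $0$ means $\dagger$. The top moves to $K$ with probability $a/K$ and otherwise stays.

The weights
$$\nu(\top)=1,\qquad\nu(j)=\frac a{Ku}\Big(\frac du\Big)^{K-j} \tag{9}$$
satisfy detailed balance between neighboring types. Therefore $\nu P\le\nu$. Their sum is at most two.

**Lemma 4.** Consider a chain made of $\star$ and disjoint ladders, and a $q$-test satisfying (6).

(i) If a ladder has $d=a$, $\pi(\top)\ge1/8$ and $\pi(j)\ge1/(8K)$ for all $j$, then $r(\top)\le1/10$.

(ii) Every ladder satisfies $r(\top)\ge1/2-q(d/u)^K$.

(iii) For $0<\delta<1$, the values of $r(\top)$ for ladders $L(a,d)$ and $L(a,(1-\delta)d)$ differ by at most $\delta\sqrt{aq}$.

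**Proof of Lemma 4:** (i) By (6), $W(j)\le48K\epsilon$ and $W(\top)\le48\epsilon$. We show by induction that $p(j)\le1/2$, starting from $p(0)=0$. If $p(j-1)\le1/2$, then $r(j)\le1-a/2$. Since $(m-1)a\ge1/8$,
$$1-r(j)^{m-1}\ge1-e^{-1/16}\ge1/17.$$
Thus $r(j)\le816K\epsilon\le1/10$. The probability of staying at $j$ is at least $1/2$, so $p(j)\le2r(j)\le1/2$.

It follows that $r(\top)\le1-a/(2K)$. Hence $1-r(\top)^{m-1}\ge1-e^{-1/(16K)}\ge1/(17K)$, and $r(\top)\le816K\epsilon\le1/10$.

(ii) The number $r(\top)$ is the acceptance probability when the root type has distribution $P(\top,\cdot)$. This distribution is bounded by $\nu$, and $\nu P\le\nu$. Hence any fixed edge of the tree leads to an exit with probability at most $\nu(1)d\le(d/u)^K$.

Assign labels to all positions before drawing the types. Given the labels, the run on a tree of type $\star$ opens a fixed set of at most $q$ edges. The run on the ladder tree is identical unless one of these edges leads to an exit. The claim follows from a union bound and $p(\star)\ge1/2$.

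(iii) Enlarge the transcript of the test by including the type of every vertex seen. The root has the same distribution for both ladders, as do the transitions from $\top$. For any other transition, the Kullback–Leibler divergence is bounded by the $\chi^2$ divergence
$$(\delta d)^2\Big(\frac1d+\frac1{1-a-d}\Big)\le2a\delta^2.$$
By the chain rule, the divergence between the transcripts is at most $2aq\delta^2$. Pinsker's inequality gives the claim. $\Box$

### C. Computing the bounds

Compression allows a ladder to drift away from the exit while every level keeps substantial mass. The test must then reject the top although it rarely observes an exit. Without compression, we instead interpolate between a top that must be rejected and a top that appears safe. The test cannot give consistent answers on the intermediate ladders unless $q$ is large.

**Theorem 3.** Let $m\ge2$, $q\ge1$ and $0<\epsilon\le10^{-4}$. For every finite $N$, any $(N,q)$-method that is valid for $(m,\epsilon,\kappa)$ satisfies
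$$q\ge\tfrac25(1+4mK\bar\kappa)^K \tag{10}$$
and
$$\sqrt q\,\ln(10q)\ge10^{-3}\,\frac{\sqrt m\,K}\epsilon. \tag{11}$$

**Proof of Theorem 3:** Inequality (10) is trivial if $\bar\kappa=0$. Otherwise, choose a rational $u$ with $K\bar\kappa\le u-a\le2K\bar\kappa$, so that $u\le1/4$. Consider the chain made of $\star$ and $L(u,a)$, with $\pi(\top)=1/4$ and $\pi(j)=1/(4K)$. Only the top gains mass under $P$, and
$$\kappa_0=\frac{u-a}{4K}\le\frac{\bar\kappa}2.$$
Lemma 3 and Lemma 4(i)–(ii) give $1/10\ge1/2-q(a/u)^K$, which implies (10).

For (11), fix a rational $\delta\in(0,1)$ and let
$$J=\Big\lceil\frac{\ln(10q)}{K\delta}\Big\rceil,\qquad d_j=a(1-\delta)^j,\quad j=0,\dots,J.$$
Consider the chain made of $\star$ and the ladders $L(a,d_j)$. Give ladder $0$ total mass $1/4$ and every other ladder total mass $1/(4J)$, distributed in proportion to (9). Then $\kappa_0=0$, so Lemma 3 applies. Every top has mass at least $1/(8J)$, and ladder $0$ satisfies the hypotheses of Lemma 4(i).

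Let $r_j$ be the value of $r$ at the top of ladder $j$. Since $q(1-\delta)^{JK}\le1/10$, Lemma 4 gives
$$r_0\le0.1,\qquad r_J\ge0.4,\qquad|r_{j+1}-r_j|\le\delta\sqrt{aq}.$$
At least $0.3/(\delta\sqrt{aq})-1$ indices therefore have $r_j\in(0.1,0.4)$. At each corresponding top, $W\ge r_j(1-r_j)\ge0.09$. By (6),
$$6\epsilon\ge\frac{0.09}{8J}\Big(\frac{0.3}{\delta\sqrt{aq}}-1\Big).$$
This inequality holds for every rational $\delta\in(0,1)$. Letting $\delta\to0$, so that $J\delta\to\ln(10q)/K$, and substituting $a=1/(4m)$ proves (11). $\Box$

When $\kappa_0=0$, the modes (7) are injective piecewise translations. Thus (11) already holds for methods that are valid only for injective volume-preserving modes.

**Proof of Theorem 1:** Put $\Lambda=\epsilon^{-1}\ln(1+m\bar\kappa/\epsilon)$. If $\kappa\ge\epsilon$, Proposition 1 gives $\ln Q\le\ln2+3\Lambda$. If $\kappa<\epsilon$, then (5) and $\ln(1+12y)\le12\ln(1+y)$ give $\ln Q\le C\ln(m/\epsilon)+C\Lambda$. For $\kappa\le\epsilon^2/m$, the last factor in (5) is bounded by an absolute constant. This proves both upper bounds.

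Next, $K\ge1/(2\cdot10^4\epsilon)$, so (11) gives $Q\ln^2(10Q)\ge cm/\epsilon^4$. Either $Q\ge m/\epsilon^4$ or $\ln(10Q)\le5\ln(m/\epsilon)$. In both cases the lower bound in (ii) follows, for every $\kappa$. For sufficiently small $\epsilon_0$, it implies $\ln Q\ge\frac12\ln(m/\epsilon)\ge1$.

Finally, $\ln(1+ty)\ge t\ln(1+y)$ for $t\in[0,1]$ and $y\ge0$, so (10) gives $\ln Q\ge10^{-8}\Lambda-1$. Combining the last two estimates proves the lower bound in (i). $\Box$

## V. Examples

**Example 1 (conservative systems).** Let $b_1,\dots,b_m\in\mathbb R^2$ be disturbance values, let $0<\lambda\le1$, and consider
$$f_i(x)=\big(2x_1^2+x_2,\ -2(2x_1^2+x_2)^2-\lambda x_1\big)+b_i.$$
For $\lambda=0.8$ and no disturbance, this is Example 1 of [1]. Each mode is injective with Jacobian determinant $\lambda$, so $\kappa(f)\le1-\lambda$. Algorithm 1 therefore uses $O(m\ln m/\epsilon^4)$ calls per test whenever $\lambda\ge1-\epsilon^2/m$.

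For a conservative system with disturbances, $O_\infty$ may be empty although large regions are nearly invariant. Algorithm 1 retains such regions as well. Suppose that $\kappa(f)=\kappa=0$, and let $A\subseteq X$ be Borel. For a fixed sequence $\sigma$, the states of $A$ that first leave $A$ at a given time have measure at most $S(A)$, because taking preimages within $X$ does not increase measure. Hence $\int_Ah_k\,d\mathbb P\le kS(A)$. Since $R=1$ and $1-\Psi(h)\le h/\eta$,
$$\mathbb E\,\mathbb P(A\setminus Z)\le\frac{T\,S(A)}\eta\le\frac{Cm}{\epsilon^2}\,S(A).$$

**Example 2 (smooth stable systems).** Let $n\ge2$ and $0<\rho<1/2$. Choose smooth functions $\chi,\psi:\mathbb R\to[0,1]$ as follows. The function $\chi$ has compact support in the interiors of the cells from Lemma 3 and equals one on the middle fraction $1-\rho$ of each cell. The function $\psi(y)$ vanishes for $|y|\le(1-\rho)\rho$ and equals one for $|y|\ge\rho$. Replace (7) by
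$$\tilde f_i(x)=\big(\chi(x_1)\psi(x_2)\gamma_i(x_1),\ (1-\rho)x_2,\dots,(1-\rho)x_n\big). \tag{12}$$
These systems are as hard as the discontinuous ones.

**Proposition 2.** If $n\ge2$ and $\kappa>0$, Theorems 1 and 3 remain true when validity is required only for systems with $\kappa(f)\le\kappa$ whose modes are $C^\infty$ and whose origin is globally asymptotically stable under arbitrary switching.

**Proof of Proposition 2:** It suffices to prove Lemma 3 using (12). These modes are smooth. On the invariant slab $|x_2|\le(1-\rho)\rho$, they all equal the same linear contraction, and every trajectory enters this slab. This proves stability.

Let $B$ consist of the states in $X$ with $x_1$ in the middle fraction $1-\rho$ of a cell and $|x_2|\ge\rho$. Then $\mathbb P(B)\ge1-2\rho$. On $B$, the map $\tilde f_i$ is $f_i$ followed by a linear map with determinant $(1-\rho)^{n-1}$. Consequently,
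$$\kappa(\tilde f)\le\kappa_0+(n+1)\rho.$$

A state of type $\star$ in $B$ remains in cells of type $\star$ until $|x_2|<\rho$. The next step keeps it in $X$ and places it in the slab, after which it stays in $X$. Such states therefore belong to $O_\infty$. For small $\rho$, it follows that $\kappa(\tilde f)\le\kappa$ and that (8) still holds.

A call still needs at most one lookup. In the ideal experiment, we now run the tests with the last $n-1$ coordinates of $w_j$ multiplied by $1-\rho$. The coupling has an additional error of at most $2\ell\rho$, which bounds the probability that a sampled state lies outside $B$. Choosing first $\ell$, then $\rho$ small and then $M$ large, we conclude as in Step 4. $\Box$

## VI. Conclusions

We have determined the worst-case simulation cost of almost-invariant sets under arbitrary switching, up to a constant factor in its logarithm, for small $\epsilon$ and a prescribed offline budget. The polynomial guarantee of [1] fails for two general modes, even under smoothness and stability in dimension at least two. For a fixed number of modes, it survives exactly when the compression is $O(\epsilon^2\ln(1/\epsilon))$. Without compression, the cost is $m/\epsilon^4$ up to logarithmic factors.

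The constants have not been optimized, and the logarithmic gap in Theorem 1(ii) remains open. The derivatives of the hard systems grow with the simulation budget, so our lower bounds do not cover classes with a prescribed Lipschitz constant.
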